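# Trading copies of a symmetric state for black-box symmetry operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Tong showed that symmetrizing an observable can save exponentially many copies of a symmetric state, and they implemented this for two explicit representations. We determine what the saving costs when the symmetry is available only as a black box. Take any finite group and any generating set closed under inverses, and allow $M\ge2$ copies and $Q$ controlled applications of generators. The optimal error at constant confidence, in the worst case over representations of any dimension, is $\Theta(\sigma\sqrt\Gamma)$ with universal constants. Here $\sigma^2$ bounds the covariance matrix of the transformed observables, and $\Gamma$ is the diagonal entry of $(M+Q^2L)^{-1}$ for an optimally weighted Laplacian $L$ of the Cayley graph. For unit translations of a periodic lattice, cutting the $M_0$ copies of direct measurement by a large feasible factor $s$ costs $\Theta(\sqrt{M_0s})$ operations in one dimension, $\Theta(\sqrt{M_0\log s})$ in two, and $\Theta(\sqrt{M_0})$ in any fixed higher dimension.

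---

Copies of a state are often the scarcest resource in an experiment, and a known symmetry makes each copy more informative. Zhang and Tong [1] made this precise for the expectation value of an observable $X$. Measuring the group average $Y$ of $X$ gives the correct mean with the smallest variance of any unbiased strategy. For cyclic shifts and qubit permutations, they obtained exponential savings with circuits built on the Fourier and Schur transforms. Later work on classical shadows [2,3] and tomography [4] also starts from an explicitly known representation.

One may, however, be able to apply a symmetry without being able to diagonalize it. Standard tools do not settle what the saving costs then. Phase estimation on a block encoding of $Y$ [5] has a cost set by the operator norm of $X$, and it must reach the whole group at every step. Quantum mean estimation [6,7] depends only on the variance, but it needs the circuit that prepares the state. Tradeoffs between copies and queries are known for approximate counting with coherent subset states [8,9]. The cost of local moves has been studied for spatial search [10], where Li recently proved that a walker on a square lattice cannot match Grover's speed [11].

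Here we find the whole tradeoff between copies and symmetry operations, up to universal constants, for every finite group and generating set. The upper bound is a quantum walk that uses only mixed copies and allows the transformed observables to be noncommuting. The lower bound holds for all strategies, including biased and collective ones. Together they show that the copy count of Ref. [1] can be reached up to a constant for every finite group. They also show that no black-box method obtains exponential savings at polynomial cost in general.

We first fix the setting. Let $U$ be a unitary representation of a finite group $G$ on a finite-dimensional space $\mathcal H$, and let the state $\rho$ commute with every $U_g$. We call $(U,\rho)$ an instance. Write
$$\overline X=\operatorname{tr}(\rho X),\qquad X_g=U_g^\dagger XU_g,\qquad Y=|G|^{-1}\sum_gX_g .$$
For root-mean-square error $\epsilon$, measuring $X$ or $Y$ takes
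$$M_X=\lceil(\Delta X)^2/\epsilon^2\rceil\quad\text{or}\quad M_Y=\lceil(\Delta Y)^2/\epsilon^2\rceil \tag{1}$$
copies, respectively. The tolerance of Ref. [1] is our $\epsilon^2$.

Let $A$ be a generating set that contains the identity $e$ and is closed under inverses. A *call* is one application of
$$O=\sum_{a\in A}|a\rangle\langle a|\otimes U_a. \tag{2}$$
A strategy knows $G$, $A$, $\mathcal H$ and $X$. It receives $M$ copies of $\rho$ and makes at most $Q$ calls. All operations that do not depend on the instance are free. The strategy *reaches accuracy* $\epsilon$ if its output is within $\epsilon$ of $\overline X$ with probability at least $2/3$.

Symmetry helps when the observables $X_g$ are weakly correlated. We express this through a known number $\sigma$ such that
$$\Big[\Delta\Big(\sum_gc_gX_g\Big)\Big]^2\le\sigma^2\sum_gc_g^2\quad\text{for all real }c_g. \tag{3}$$
For example, Eq. (3) holds if $\sum_g|\mathrm{Cov}(X,X_g)|\le\sigma^2$, with the symmetrized covariance. It implies $\Delta X\le\sigma$ and $(\Delta Y)^2\le\sigma^2/|G|$.

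For a probability distribution $w$ on $A$, define Laplacians on functions and on operators by
$$(L_w\varphi)(g)=\sum_aw_a[2\varphi(g)-\varphi(ag)-\varphi(a^{-1}g)],$$
$$\mathcal L_wZ=\sum_aw_a[2Z-Z_a-Z_{a^{-1}}],$$
where $Z_g=U_g^\dagger ZU_g$. With $F=X-\overline X$, the two quantities that govern the tradeoff are
$$\Gamma(M,Q)=\min_w\big[(M+Q^2L_w)^{-1}\big]_{ee},\qquad \mathcal R_w(M,Q)=\operatorname{tr}\big[\rho F\,(M+Q^2\mathcal L_w)^{-1}(F)\big]. \tag{4}$$
The first is a Green function of the Cayley graph and depends only on $G$ and $A$. The second depends on the instance. Finally, let $V(r)$ count the elements of word length $|g|\le r$.

We begin with what can be achieved.

**Theorem 1.** *There is a universal constant $C$ such that the following hold for all $G$, $A$, $\mathcal H$, $X$, $M\ge2$ and $Q\ge0$.*

*(a) Given $\sigma>0$, some strategy reaches accuracy $C\sigma\sqrt{\Gamma(M,Q)}$ on every instance satisfying Eq. (3).*

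*(b) Suppose $V(2r)\le\kappa^2V(r)$ for all integers $r\ge1$. Given $w$ and $\epsilon>0$, some strategy reaches accuracy $C\kappa\epsilon$ on every instance with $\mathcal R_w(M,Q)\le\epsilon^2$. Equation (3) is not needed here.*

Part (b) is simplest when every group element can be called. For $A=G$ and uniform $w$, we have $\kappa=1$ and
$$\mathcal R_w(M,Q)=\frac{(\Delta Y)^2}{M}+\frac{(\Delta X)^2-(\Delta Y)^2}{M+2Q^2}. \tag{5}$$
The symmetric part of the variance is paid for in copies, and the rest can be paid for in calls at the Heisenberg rate. Hence $O(1+M_Y)$ copies and $O(\sqrt{M_X})$ calls suffice, where $M_X$ and $M_Y$ are computed from known bounds on the two variances. Neither $|G|$ nor the operator norm of $X$ enters.

The proof is in Secs. II–IV of the Supplemental Material. We attach one Cayley graph to each copy and glue the graphs at the identity. A walker moves on this network in superposition and picks up the Cayley transform of $X$, a device due to Kothari and O'Donnell [7]. An operator-valued electric flow then supplies an approximate eigenvector whose eigenphase determines $\overline X$. Flows have been used to analyze quantum walks in Refs. [12–14], and our resolvent decomposition follows Kipnis and Varadhan [15]. No coherent stationary state is provided in our setting, so the walker must build its own superposition inside a ball that it can afford to reach.

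We next show that no strategy does better in the worst case.

**Theorem 2.** *For all $G$, $A$, $M\ge1$, $Q\ge0$ and $\sigma>0$, there are a space $\mathcal H$ and an observable $X$ such that no strategy with $M$ copies and $Q$ calls reaches accuracy $\sigma\sqrt{\Gamma(M,Q)}/25$ on every instance satisfying Eq. (3).*

The optimal worst-case accuracy is therefore
$$\epsilon_{\rm opt}=\Theta\big(\sigma\sqrt{\Gamma(M,Q)}\big)\qquad(M\ge2). \tag{6}$$
At $Q=0$ this is the accuracy $\sigma/\sqrt M$ of direct measurement. As $Q\to\infty$ it tends to $\sigma/\sqrt{M|G|}$, the worst-case accuracy of measuring $Y$.

The proof, in Sec. V, weights the state of the computation by an electrostatic potential, as Li does for a single walker [11]. A general strategy has no walker. It may duplicate what it has seen and query any basis state. We therefore hide each point of an orbit behind a random key and purify the keys, following Zhandry [16]. The keys that the strategy knows behave as a population of walkers that can move, split and merge. A call changes the largest potential in this population by at most the potential difference across one edge.

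*Application 1: translational symmetries.* Let $G=\mathbb Z_N^d$ with $d$ fixed and $N\ge2$, and let the calls be unit shifts. The first group treated in Ref. [1] is the case $d=1$, $N=2^n$. For $Q^2\ge M$ and $r=\min\{Q/\sqrt M,N\}$, Sec. VI shows that
$$\Gamma\asymp\frac1{MN^d}+\frac{f_d(r)}{Q^2},\qquad f_1(r)=r,\quad f_2(r)=\log 2r,\quad f_{d\ge3}(r)=1. \tag{7}$$
Direct measurement uses $M_0=\sigma^2/\epsilon^2$ copies in the worst case. Suppose we want to use only $M=M_0/s\ge2$ copies, where $C_d\le s\le|G|/C_d$ for a large constant $C_d$. The necessary and sufficient number of calls is
$$Q\asymp\begin{cases}\sqrt{M_0\,s},&d=1,\\ \sqrt{M_0\log s},&d=2,\\ \sqrt{M_0},&d\ge3.\end{cases} \tag{8}$$
The division is the one between recurrent and transient random walks. From three dimensions on there is a threshold: far fewer than $\sqrt{M_0}$ calls save at most a constant factor, while a large multiple of $\sqrt{M_0}$ gives the entire saving up to a constant.

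*Application 2: permutational symmetries.* Let $G=S_n$ with $n\ge2$, and let each call apply a single transposition. Section VII shows that
$$\Gamma\asymp\frac1{M\,n!}+\frac1{M+Q^2}, \tag{9}$$
with constants independent of $n$. Single transpositions are thus as useful as arbitrary permutations, although a typical permutation is a product of about $n$ of them. At accuracy $\sigma/\sqrt{n!}$ we have $M_Y\le1$, yet Theorem 2 forces $M+2Q^2\ge n!/625$ in the worst case.

We add three remarks on scope. First, Theorem 2 concerns black-box representations of unrestricted dimension. It does not conflict with the circuits of Ref. [1], which use explicit representations. Second, we count copies and calls, and we make no general claim about the number of other gates. Third, the hard observable in Theorem 2 is a multiple of a projector that is rarely occupied. Section VIII shows that, for $M\le\epsilon^{-1/2}$ and $|G|\ge1/\epsilon$, the three lower bounds of Eq. (8) also hold for observables with eigenvalues $\pm1$.

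In conclusion, a Green function of the Cayley graph fixes the worst-case exchange rate between copies and black-box symmetry operations. It remains open how this rate changes when inverse or controlled operations are unavailable, or when many observables are estimated together.

---

# Supplemental Material

## I. Basic facts about $\Gamma$ and $\mathcal R_w$

Write $\|Z\|_\rho^2=\operatorname{tr}(\rho Z^\dagger Z)$. We use repeatedly that $(Z_a)_g=Z_{ag}$ and $\|Z_g\|_\rho=\|Z\|_\rho$. Functions on $G$ carry the $\ell^2$ norm, and $(\nabla_a\varphi)(g)=\varphi(ag)-\varphi(g)$. Then
$$\langle\varphi,L_w\varphi\rangle=\sum_aw_a\|\nabla_a\varphi\|^2,\qquad \operatorname{tr}(\rho Z^\dagger\mathcal L_wZ)=\sum_aw_a\|Z-Z_a\|_\rho^2 .$$

A positive definite matrix $P$ satisfies $1/(P^{-1})_{ee}=\min_{\varphi(e)=1}\langle\varphi,P\varphi\rangle$. For $P=M+Q^2L_w$, truncating $\varphi$ to $[0,1]$ does not increase this form. The form is convex in $\varphi$ and affine in $w$, so the minimax theorem gives
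$$\frac1{\Gamma(M,Q)}=\min_{\substack{\varphi:G\to[0,1]\\ \varphi(e)=1}}\mathcal E(\varphi),\qquad \mathcal E(\varphi)=M\|\varphi\|^2+Q^2\max_a\|\nabla_a\varphi\|^2. \tag{S1}$$
Put $\gamma_\ell=\Gamma(1,\ell)$ for integers $\ell\ge1$. The test functions $1$, $\delta_e$ and $(1-|g|/\ell)_+$ give
$$\Gamma\ge\frac1{M|G|},\qquad\Gamma\ge\frac1{M+2Q^2},\qquad\gamma_\ell\ge\frac1{2V(\ell)}. \tag{S2}$$

The map $\mathcal L_w$ is self-adjoint for the Hilbert–Schmidt product, has spectrum in $[0,4]$, and commutes with right multiplication by $\sqrt\rho$. Hence $\mathcal R_w=\int d\nu(\lambda)/(M+Q^2\lambda)$, where $\nu$ is the spectral measure of $F\sqrt\rho$. In particular,
$$(\Delta X)^2\le(M+4Q^2)\,\mathcal R_w(M,Q). \tag{S3}$$
For $A=G$ and uniform $w$, the measure $\nu$ has mass $(\Delta Y)^2$ at $0$ and the rest at $2$. This proves Eq. (5).

Both $\Gamma$ and $\mathcal R_w$ are nonincreasing in each argument. Both are divided by $\lambda^2$ when $(M,Q)$ is replaced by $(\lambda^2M,\lambda Q)$. It follows that $\ell^2\gamma_\ell$ is nondecreasing in $\ell$.

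## II. From flows to estimates

A *plan* of radius $r$ consists of two objects, neither of which depends on the instance:

- a probability distribution $\pi$ supported on $\{g:|g|\le r\}$;
- a finite list of directed edges $k:g_k\to a_kg_k$, with $a_k\in A$ and weights $u_k>0$ satisfying $\sum_ku_k\le1$. Repetitions are allowed.

A *flow* assigns an operator $\Theta_k$ to each edge. Its *energy* is $\sum_k\|\Theta_k\|_\rho^2/u_k$, and $\operatorname{div}\Theta(g)$ is the outflow minus the inflow at $g$. Put $F^\pi=\sum_g\pi(g)F_g$. On a given instance, the plan has *cost* $\Lambda$ and *residue* $\beta$ if $\|F^\pi\|_\rho\le\beta$ and some flow of energy at most $\Lambda^2$ satisfies
$$\pi(g)F_g=\operatorname{div}\Theta(g)+\delta_{g,e}F^\pi\quad\text{for all }g. \tag{S4}$$
The flow is used only in the analysis.

We will merge edge lists as follows. Suppose two lists carry flows with known energy bounds $\Lambda_1^2$ and $\Lambda_2^2$. Multiplying the weights of list $i$ by $\Lambda_i/(\Lambda_1+\Lambda_2)$ gives a single list with energy at most $(\Lambda_1+\Lambda_2)^2$.

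**Lemma 1.** *Fix a plan of radius $r$, integers $M,Q\ge1$, and $\epsilon>0$. Some strategy with $M+1$ copies and $r+O(Q)$ calls reaches accuracy $O(\epsilon)$ whenever the plan has cost $Q\epsilon$ and residue $\sqrt M\epsilon$, and $\Delta X\le Q\epsilon$. The constants are universal.*

The proof has three steps.

*First, we define the walk.* Its parameters are a guess $c$ for $\overline X$, a scale $\delta>0$, and an integer $1\le T\le Q$. Put
$$t=\frac1{2T\delta},\qquad\eta=\frac{Q\epsilon}{T\delta},\qquad m=\overline X-c,$$
and assume $\eta\le1$ and $|m|\le\delta$.

The vertices are the pairs $(j,g)$ with $1\le j\le M$ and $g\in G$. All pairs $(j,e)$ are identified into one vertex, the hub. An ancillary register has one basis state for each of the following *ports*:

- a probe port at $(j,g)$, of weight $\pi(g)/M$, for each $j$ and each $g$ with $\pi(g)>0$;
- a tail port at $(j,g_k)$ and a head port at $(j,a_kg_k)$, each of weight $\eta u_k/M$, for each $j$ and $k$;
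- one idle port at the hub, of weight $\eta$.

The *star* of a vertex is the vector $\sum_p\sqrt{\mathrm{weight}(p)}\,|p\rangle$, summed over its ports. Let $\mathsf R$ fix every star and negate their orthogonal complement.

A second unitary $\mathsf S$ acts on the ports and on $M$ copies. It exchanges the tail and head ports of $(j,k)$, applying $U_{a_k}$ to copy $j$ in the forward direction and $U_{a_k}^{-1}$ in the backward direction. On a probe port of copy $j$, it applies
$$\frac{1+\mathrm it(X-c)}{1-\mathrm it(X-c)}$$
to that copy. On the idle port it does nothing. One step $W=\mathsf{SR}$, controlled or not, uses one call.

Let $\Phi$ purify $\rho^{\otimes M}$. For the analysis, we change frame by applying $U_g^\dagger$ to copy $j$ on all ports at $(j,g)$. This is well defined at the hub and commutes with $\mathsf R$. In the new frame, $\mathsf S$ exchanges tails and heads without touching the copies. On the probe port $(j,g)$ it acts on copy $j$ as
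$$\mathsf C=\frac{1+\mathrm it(F_g+m)}{1-\mathrm it(F_g+m)}.$$
The initial state is supported on the probe ports and reads
$$\xi=\sum_{j,g}\sqrt{\pi(g)/M}\;|j,g\rangle\otimes\Phi$$
in this frame. Preparing it takes $r$ calls, which apply a shortest word for $g$ to copy $j$. The state $\xi$ does not depend on $c$, $\delta$ or $T$.

*Second, we show that $W^T$ nearly multiplies $\xi$ by a phase.* With $z=(1+\mathrm itm)/(1-\mathrm itm)$, we claim that
$$\|W^T\xi-z^T\xi\|\le10\sqrt\eta. \tag{S5}$$

Let $\omega$ be the sum of all stars, tensored with $\Phi$. Then $\mathsf R\omega=\omega$ and $\|\omega-\xi\|\le\sqrt{3\eta}$. A superscript $(j)$ denotes action on copy $j$. Put $\zeta=M^{-1}\sum_j(F^\pi)^{(j)}\Phi$. Its summands are orthogonal because $\operatorname{tr}(\rho F^\pi)=0$, so $\|\zeta\|\le\epsilon$.

Define a vector $\chi$ by its components:

| Port | Component of $\chi$ |
|---|---|
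| probe $(j,g)$ | $\sqrt{\pi(g)/M}\,F_g^{(j)}\Phi$ |
| tail of $(j,k)$ | $-\Theta_k^{(j)}\Phi/\sqrt{\eta u_kM}$ |
| head of $(j,k)$ | $+\Theta_k^{(j)}\Phi/\sqrt{\eta u_kM}$ |
| idle | $-\zeta/\sqrt\eta$ |

Away from the hub, contracting $\chi$ with the star of $(j,g)$ gives $M^{-1}[\pi(g)F_g-\operatorname{div}\Theta(g)]^{(j)}\Phi$, which vanishes by Eq. (S4). At the hub it gives $\zeta-\zeta=0$. Hence $\mathsf R\chi=-\chi$. Moreover,
$$\|\chi\|^2\le(\Delta X)^2+\frac{2Q^2\epsilon^2+\epsilon^2}{\eta}\le\frac{4Q^2\epsilon^2}\eta ,$$
so $t\|\chi\|\le\sqrt\eta$. The vector $\psi=\omega+\mathrm it\chi$ therefore satisfies $\|\psi-\xi\|\le(\sqrt3+1)\sqrt\eta$.

Now $W\psi=\mathsf S(\omega-\mathrm it\chi)$. This agrees with $\psi$ on tails and heads, because $\omega$ is even and $\chi$ is odd under their exchange. On the probe ports we use the identity
$$\mathsf C(1-\mathrm itF_g)=1+\mathrm itF_g+\mathrm itm(1+\mathsf C).$$
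We obtain $W\psi-\psi=\mathrm itm(1+\mathsf C)\xi+\iota$, where $\iota$ is supported on the idle port and $\|\iota\|\le2t\epsilon/\sqrt\eta$. Since $z-1=\mathrm itm(1+z)$,
$$W\psi-z\psi=\mathrm itm(\mathsf C-z)\xi-(z-1)(\psi-\xi)+\iota .$$

The function $x\mapsto(1+\mathrm ix)/(1-\mathrm ix)$ is 2-Lipschitz on the real line, so the spectral theorem gives $\|(\mathsf C-z)\xi\|\le2t\Delta X$. Also $|z-1|\le2t|m|\le1/T$. Telescoping over $T$ steps yields
$$\|W^T\xi-z^T\xi\|\le2\|\psi-\xi\|+T\|W\psi-z\psi\|\le3\|\psi-\xi\|+t\Delta X+\frac{\epsilon}{\delta\sqrt\eta}.$$
Here $t\Delta X\le\eta/2$ and $\epsilon/\delta\le\eta$. This proves Eq. (S5).

*Third, we refine the guess while reusing $\xi$.* The schedule is of the kind used in iterative phase estimation [17]. Let $c_0$ be a large constant. For $s=\lceil\log_4Q\rceil,\dots,1,0$, put
$$\delta_s=c_04^s\epsilon,\qquad T_s=\lceil Q/2^s\rceil .$$
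Then $T_s\le\min\{Q,3Q/2^s\}$ and $\eta_s\le2^{-s}/c_0$. The first guess comes from measuring $X$ on the spare copy. By Chebyshev's inequality, it is within the first $\delta_s$ of $\overline X$ except with probability $c_0^{-2}$.

At stage $s$ we run $800(s+1)$ Hadamard tests for the imaginary part of $W^{T_s}$. Consider first an ideal process in which $W^{T_s}$ is replaced by the scalar $z^{T_s}$. The state $\xi$ is then never disturbed. The outcomes of the stage are independent signs with mean
$$\sin\big[2T_s\arctan(x/2T_s)\big],\qquad x=m/\delta_s\in[-1,1].$$
The derivative in $x$ is at least $\frac45\cos1>0.4$. By Hoeffding's inequality, the tests determine $x$ within $1/4$ except with probability $2^{-s}/20$. We update $c$ accordingly, so that $|m|\le\delta_s/4$ for the next stage. The final error is at most $c_0\epsilon/4$.

To compare with the real process, stop both processes as soon as a guess violates its bound. Replace the real tests by ideal ones one at a time, starting with the first. Each replaced test acts on exactly $\xi$, so Eq. (S5) bounds the change in the success probability. The real failure probability is thus at most
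$$c_0^{-2}+\frac1{10}+8000\,c_0^{-1/2}\sum_{s\ge0}(s+1)2^{-s/2},$$
which is below $1/3$ for a large universal $c_0$. The number of calls is $r+\sum_s800(s+1)T_s=r+O(Q)$. ∎

## III. Construction of plans

We first treat a scale at which balls grow slowly.

**Lemma 2.** *Let $\ell\ge1$ be an integer with $V(2\ell)\le\kappa^2V(\ell)$, and fix $w$ and $v>0$. There is a plan of radius $2\ell$ that has cost $7\kappa\ell\sqrt v$ and residue $3\kappa\sqrt v$ whenever $\mathcal R_w(1,\ell)\le v$.*

*Proof.* Let $\alpha$ be the unit vector proportional to $(2\ell-|g|)_+$, and put $\pi=\alpha^2$. Before normalization, the squared norm is at least $\ell^2V(\ell)$, and each gradient has squared norm at most $V(2\ell)$. Hence $\|\nabla_a\alpha\|\le\kappa/\ell$.

Put $Z=(1+\ell^2\mathcal L_w)^{-1}F$ and $J^a=\ell^2(Z-Z_a)$. Then
$$F_g=Z_g+\sum_aw_a\big(J^a_g-J^a_{a^{-1}g}\big),\qquad \|Z\|_\rho^2+\ell^{-2}\sum_aw_a\|J^a\|_\rho^2=\mathcal R_w(1,\ell)\le v. \tag{S6}$$

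Our first list contains each edge $g\to ag$ whose weight $w_a\alpha(g)^2$ is positive. It carries the flow $\Theta=w_a\alpha(g)\alpha(ag)J^a_g$, of energy at most $\sum_aw_a\|J^a\|_\rho^2\le\ell^2v$. By Eq. (S6),
$$\pi(g)F_g-\operatorname{div}\Theta(g)=\alpha(g)D(g),$$
where
$$D(g)=\alpha(g)Z_g+\sum_aw_a\Big\{[\alpha(g)-\alpha(ag)]J^a_g-[\alpha(g)-\alpha(a^{-1}g)]J^a_{a^{-1}g}\Big\}.$$
The triangle inequality gives
$$\Big(\sum_g\|D(g)\|_\rho^2\Big)^{1/2}\le\|Z\|_\rho+\frac{2\kappa}\ell\sum_aw_a\|J^a\|_\rho\le3\kappa\sqrt v. \tag{S7}$$

Our second list contains a shortest path from $g$ to $e$ for each $g$ with $\alpha(g)>0$. Every edge of this path has weight $\alpha(g)^2/2\ell$ and carries $\alpha(g)D(g)$. By Eq. (S7), the energy is at most $(6\kappa\ell)^2v$.

Merging the two lists gives Eq. (S4) with the stated cost. Finally, $F^\pi=\sum_g\alpha(g)D(g)$, so Cauchy–Schwarz and Eq. (S7) give the residue. ∎

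An arbitrary group need not grow slowly at the scale we want. We use Lemma 2 at the last scale where it does, and exploit the fast growth beyond that scale.

**Lemma 3.** *Let $r\ge1$ be a power of two. There is a plan of radius $4r$ that has cost $O(\sigma r\sqrt{\gamma_r})$ and residue $O(\sigma\sqrt{\gamma_r})$ on every instance satisfying Eq. (3). The constants are universal.*

*Proof.* We first show that
$$\mathcal R_w(1,\ell)\le\sigma^2\gamma_\ell \tag{S8}$$
when $w$ attains the minimum defining $\gamma_\ell$. Let $\varphi=(1+\ell^2L_w)^{-1}\delta_e$ and $Z=\sum_g\varphi(g)F_{g^{-1}}$. Then $Z_a=\sum_g\varphi(ag)F_{g^{-1}}$, and hence $(1+\ell^2\mathcal L_w)Z=F$. Applying Eq. (3) to $Z$ and to each $Z-Z_a$ gives
$$\mathcal R_w(1,\ell)=\|Z\|_\rho^2+\ell^2\sum_aw_a\|Z-Z_a\|_\rho^2\le\sigma^2\langle\varphi,(1+\ell^2L_w)\varphi\rangle=\sigma^2\gamma_\ell .$$

Next we describe how to *enlarge* a plan of cost $\Lambda$ and residue $\beta$ by an integer $b$. The new distribution $\pi'$ is the law of $gh$, where $g\sim\pi$ and $h$ is independent and uniform in the ball of radius $b$.

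For every such $h$ and every old edge $k$, include the edge $g_kh\to a_kg_kh$ with weight $u_k/V(b)$ and flow $(\Theta_k)_h/V(b)$. These edges have total energy at most $\Lambda^2$. They leave an excess $(F^\pi)_h/V(b)$ at each $h$. Send this excess to $e$ along a shortest path whose edges have weight $1/[bV(b)]$. The paths have total energy at most $b^2\beta^2$.

Since $\sum_g\pi'(g)^2\le\max_g\pi'(g)\le1/V(b)$, Eq. (3) shows that the enlarged plan has
$$\text{cost }\Lambda+b\beta\quad\text{and residue }\sigma/\sqrt{V(b)}. \tag{S9}$$
Its radius has grown by $b$.

Now let $\ell$ be the largest power of two in $[1,r]$ with $V(2\ell)\le8V(\ell)$. Lemma 2 and Eq. (S8) give a plan of cost $O(\sigma\ell\sqrt{\gamma_\ell})$ and residue $\beta_0=O(\sigma\sqrt{\gamma_\ell})$. If no such power exists, take $\ell=1$, $\pi=\delta_e$ and no edges. The same bounds hold, because $\gamma_1\ge1/3$.

Enlarge this plan successively by $b=2\ell,4\ell,\dots,2r$. For $b=2^i\ell$ in this range, the choice of $\ell$ and Eq. (S2) give
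$$V(2^i\ell)\ge8^{i-1}V(2\ell)\ge\frac{8^{i-1}}{2\gamma_\ell}.$$
After step $i$, the plan therefore has residue $\beta_i=\sigma8^{-(i-1)/2}\sqrt{2\gamma_\ell}$. The total added cost is $\sum_{i\ge1}2^i\ell\beta_{i-1}=O(\sigma\ell\sqrt{\gamma_\ell})$, since $2<\sqrt8$. The final residue is $\sigma(\ell/r)^{3/2}\sqrt{2\gamma_\ell}$, and the final radius is at most $4r$. The inequality $\ell^2\gamma_\ell\le r^2\gamma_r$ completes the proof. ∎

## IV. Proof of Theorem 1

Suppose first that $Q^2\ge M\ge1$, and allow $M+1$ copies and $C_1Q$ calls for a large universal $C_1$. Choose a power of two $r$ with $Q/\sqrt M\le r<2Q/\sqrt M$.

For part (a), we have $\gamma_r\le M\Gamma(M,Q)$. Lemma 3 gives a plan of radius at most $8Q$, cost $O(Q\sigma\sqrt\Gamma)$ and residue $O(\sqrt M\sigma\sqrt\Gamma)$. By Eq. (S2), $\Delta X\le\sigma\le\sqrt3\,Q\sigma\sqrt\Gamma$. Lemma 1 now gives accuracy $O(\sigma\sqrt\Gamma)$.

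For part (b), we have $\mathcal R_w(1,r)\le M\epsilon^2$. Lemma 2 with $\ell=r$ gives cost $14\kappa Q\epsilon$ and residue $3\kappa\sqrt M\epsilon$. By Eq. (S3), $\Delta X\le\sqrt5\,Q\epsilon$. Lemma 1 gives accuracy $O(\kappa\epsilon)$.

It remains to respect exact budgets $M\ge2$ and $Q\ge0$. Put $M'=M-1$ and $Q'=\lfloor Q/C_1\rfloor$.

If $Q'^2\ge M'$, apply the above to $(M',Q')$. Since $M'\ge M/2$ and $Q'\ge Q/2C_1$, this increases $\Gamma$ and $\mathcal R_w$ by at most a constant factor.

Otherwise $Q=O(\sqrt M)$. Equations (S2) and (S3) then give $(\Delta X)^2/M=O(\sigma^2\Gamma)$ in part (a) and $(\Delta X)^2/M=O(\epsilon^2)$ in part (b). Measuring $X$ on each copy and averaging suffices. ∎

## V. Proof of Theorem 2

*First, we define the hard instances.* Let $\Omega=G\times I$, where $I$ is a large finite set and $G$ acts by left multiplication on the first factor. Give each point $v\in\Omega$ a label $x_v\in\{0,1\}$ and a key $k_v\in\{1,\dots,K\}$. The space $\mathcal H$ has an orthonormal basis indexed by $\Omega\times\{1,\dots,K\}\times\{0,1\}$. Put $|\hat v\rangle=|v,k_v,x_v\rangle$ and
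$$U_g|\hat v\rangle=|\widehat{gv}\rangle,\qquad\rho=\frac1{|\Omega|}\sum_v|\hat v\rangle\langle\hat v|, \tag{S10}$$
with $U_g$ fixing all other basis vectors. This is a representation of $G$, and it commutes with $\rho$.

Fix a strategy and an event determined by its output. Let $P(x)$ be the probability of this event, averaged over independent uniform keys.

*Second, we bound how well a strategy detects a sparse change of labels.*

**Lemma 4.** *Let $B\subseteq G$, and let $\varphi:G\to[0,1]$ equal $1$ on $B$. Let $S$ contain each point of $\Omega$ independently with probability $p$. Fix labels $y$, and let $x=x(S)$ agree with $y$ outside $BS$. Then*
$$\mathbb E_S|P(x)-P(y)|\le\sqrt{13\,p\,\mathcal E(\varphi)}+16Q/\sqrt K. \tag{S11}$$

*Proof.* We may assume that the strategy is unitary up to a final measurement and makes exactly $Q$ calls. Its copies are $|\hat v_1\rangle,\dots,|\hat v_M\rangle$ for independent uniform points $v_j$, on which we condition.

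Hold the keys in an inaccessible register, initially in uniform superposition, and let the copies and the calls be controlled by this register. Let $n_v$ project the key of $v$ onto the orthogonal complement of its uniform superposition. These projectors commute. Define
$$h(v)=\max\{\varphi(g):g^{-1}v\in S\},\qquad H=\max_v\,h(v)\,n_v .$$
An empty maximum is $0$, and the second maximum is taken in a joint eigenbasis of the $n_v$. We have $0\le H\le1$, and $h=1$ wherever $x$ and $y$ differ.

With labels $x$, a call acts as
$$O^x=1+\sum_{a\ne e}\sum_v|a\rangle\langle a|\otimes(E^x_{av,v}-E^x_{v,v}),\qquad E^x_{u,v}=\sum_k|u,k_u,x_u\rangle\langle v,k_v,x_v|\otimes|k\rangle\langle k| .$$
Write $E^x_{u,v}=\mathsf J_u\mathsf J_v^\dagger$, where $\mathsf J_v|k\rangle=|v,k_v,x_v\rangle|k\rangle$ is an isometry. The vectors $(1-n_v)\mathsf J_v|k\rangle$ are mutually orthogonal and have norm $K^{-1/2}$. Hence $\tilde E^x_{u,v}=n_uE^x_{u,v}n_v$ is within $2/\sqrt K$ of $E^x_{u,v}$.

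The terms $|a\rangle\langle a|\otimes E^x_{av,v}$ act between mutually orthogonal domains and mutually orthogonal ranges, labelled by $(a,v)$ and $(a,av)$. The same is true of the terms with $E^x_{v,v}$. Replacing every $E$ by $\tilde E$ therefore changes $O^x$ by at most $4/\sqrt K$.

We claim that
$$\big\|(1-H)\tilde E^y_{u,v}-\tilde E^x_{u,v}(1-H)\big\|\le|h(u)-h(v)|. \tag{S12}$$
Suppose $x$ and $y$ differ at $u$ or at $v$. Then $\max\{h(u),h(v)\}=1$. Since $\|(1-H)n_u\|\le1-h(u)$, and likewise for $v$, the left side is at most $2-h(u)-h(v)=|h(u)-h(v)|$.

Otherwise, the left side is the norm of $[H,\tilde E^y_{u,v}]$. Put
$$H'=\max\Big\{\tfrac12[h(u)+h(v)],\ \max_{v'\ne u,v}h(v')n_{v'}\Big\}.$$
This operator does not act on the keys of $u$ and $v$, so it commutes with $\tilde E^y_{u,v}$. On the range of $n_u$, and on that of $n_v$, it differs from $H$ by at most $|h(u)-h(v)|/2$. This proves Eq. (S12).

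The terms with $u=v$ vanish by Eq. (S12). Let $\Pi_{a,v}$ project onto control $a$ and queried point $v$. By the same orthogonality, every unit vector $\Psi$ satisfies
$$\big\|[(1-H)O^y-O^x(1-H)]\Psi\big\|\le d(\Psi)+\frac8{\sqrt K}, \tag{S13}$$
where
$$d(\Psi)^2=\sum_{a,v}|h(av)-h(v)|^2\,\|\Pi_{a,v}\Psi\|^2 .$$
Equation (S13) also holds with $x$ replaced by $y$ and the same $H$.

Let $\Psi^x$ and $\Psi^y$ be the joint states in the two runs. We follow the two distances
$$\|(1-H)\Psi^y-\Psi^y\|\quad\text{and}\quad\|(1-H)\Psi^y-\Psi^x\|.$$
Put $h_0=\max_jh(v_j)$. Initially, $n_v\Psi^y=0$ for every $v$ outside $\{v_1,\dots,v_M\}$, so the first distance is at most $h_0$. The initial states coincide unless $h_0=1$, so the second is at most $2h_0$.

Free operations commute with $H$ and preserve both distances. A call increases each by at most the right side of Eq. (S13). If $\Psi^y_i$ denotes the state before call $i$, the final states thus obey
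$$\|\Psi^x-\Psi^y\|\le3h_0+2\sum_{i=1}^Qd(\Psi^y_i)+\frac{16Q}{\sqrt K}. \tag{S14}$$
This also bounds the difference between the probabilities of the event.

We now average over $S$. We have $\mathbb Eh_0^2\le Mp\|\varphi\|^2$. Since $h(av)=\max\{\varphi(ag):g^{-1}v\in S\}$,
$$\mathbb E|h(av)-h(v)|^2\le\mathbb E\sum_{g:\,g^{-1}v\in S}|\varphi(ag)-\varphi(g)|^2=p\|\nabla_a\varphi\|^2 .$$
The states $\Psi^y_i$ do not depend on $S$, so $\mathbb E\,d(\Psi_i^y)^2\le p\max_a\|\nabla_a\varphi\|^2$. Insert these bounds in Eq. (S14), use $3\lambda+2\mu\le\sqrt{13(\lambda^2+\mu^2)}$, and average over the $v_j$. This gives Eq. (S11). ∎

*Third, we choose the parameters.* Let $\varphi$ attain the minimum in Eq. (S1), and put $p=\Gamma/121$ and $B=\{e\}$. Take $y=0$, and let $x$ be the indicator of $S$. Let $X$ be $\sigma/\sqrt p$ times the projector onto label $1$.

With labels $y$, we have $\overline X=0$ and Eq. (3) holds trivially. With labels $x$, the observable $X_g$ takes the value $\sigma x_{gv}/\sqrt p$ on $|\hat v\rangle$. The first and second moments of the $X_g$ are averages over $|I|$ independent orbits and do not depend on the keys. As $|I|\to\infty$, the mean $\overline X$ converges in probability to $\sigma\sqrt p=\sigma\sqrt\Gamma/11$. The covariance matrix converges in probability to $\sigma^2(1-p)$ times the identity. Hence Eq. (3) holds with probability $1-o(1)$.

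Suppose a strategy reaches accuracy $\sigma\sqrt\Gamma/25$ on all instances satisfying Eq. (3). Consider the event that its output exceeds $\sigma\sqrt\Gamma/22$. Then $P(y)\le1/3$ and $\mathbb E_SP(x)\ge2/3-o(1)$. Lemma 4 bounds the difference by $\sqrt{13}/11+16Q/\sqrt K$. Since $\sqrt{13}/11<1/3$, this is a contradiction for large $|I|$ and $K$, which can be chosen independently of the strategy. ∎

## VI. Details on application 1

Let $L$ be the Laplacian with uniform weights on the $2d$ unit shifts. Every $L_w$ satisfies $L_w\le dL$, so uniform weights are optimal up to a factor $d$. Fourier transformation gives
$$\Gamma\asymp\frac1{N^d}\sum_q\frac1{M+Q^2|q|^2/N^2},\qquad q\in\mathbb Z^d\cap(-N/2,N/2]^d .$$
The term $q=0$ is $1/MN^d$. For $2\le2^j\le N$, the shell $2^{-j-1}N<\|q\|_\infty\le2^{-j}N$ contains $\Theta(N^d2^{-jd})$ points. It contributes $\Theta(Q^{-2}2^{-jd}\min\{4^j,r^2\})$. Summing over $j$ gives Eq. (7).

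By Theorems 1 and 2, accuracy $\epsilon$ is attainable with $M=M_0/s$ copies if $sM\Gamma$ is below a small constant, and only if it is below a large constant. When $Q^2<M$, Eq. (S2) gives $M\Gamma\ge1/3$, which is too large for $s\ge C_d$. Otherwise put $\tau=Q/\sqrt M$, so that
$$M\Gamma\asymp|G|^{-1}+f_d(\min\{\tau,N\})/\tau^2 .$$
The first term is small enough when $s\le|G|/C_d$. The second reaches order $1/s$ at $\tau^2\asymp s^2$ for $d=1$, at $\tau^2\asymp s\log s$ for $d=2$, and at $\tau^2\asymp s$ for $d\ge3$. Substituting $Q^2=\tau^2M_0/s$ gives Eq. (8).

## VII. Details on application 2

The lower bound in Eq. (9) follows from Eq. (S2), which also holds for $A=G$.

For the upper bound, weight the transpositions uniformly. Then $L_w=2(1-P)$, where $P$ is the transition matrix of multiplication by a random transposition. Apart from the simple eigenvalue $1$, all eigenvalues of $P$ are at most $1-2/(n-1)$ [18]. The mean square of the $n!$ eigenvalues is the two-step return probability $1/\binom n2$. Hence at most a fraction $4/\binom n2$ of them exceed $1/2$.

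All diagonal entries of the resolvent are equal, so each is its normalized trace. Therefore
$$\Gamma\le\frac1{M\,n!}+\frac1{M+Q^2}+\frac{4/\binom n2}{M+4Q^2/(n-1)}\le\frac1{M\,n!}+\frac9{M+Q^2}.$$

## VIII. Observables with eigenvalues $\pm1$

Let $\epsilon$ be small, $M\le\epsilon^{-1/2}$ and $\sigma^2=6$. We use the instances of Eq. (S10), with $X=+1$ on label $1$ and $X=-1$ on label $0$. Suppose a strategy reaches accuracy $\epsilon$ whenever Eq. (3) holds. As in Sec. V, we take $|I|$ large, so that means and covariances are close to their limits.

*Every group requires $Q=\Omega(1/\epsilon)$.* This is the polynomial method, as in Ref. [19]. Draw the labels independently so that $X$ has mean $\theta$. The limiting covariance matrix is $1-\theta^2$ times the identity.

Each matrix element of a call depends on at most two labels, and each amplitude of a copy depends on one. The averaged probability of any output event is therefore a polynomial in $\theta$ of degree at most $2M+4Q$, bounded by $1$ on $[-1,1]$. For the event that the output exceeds $3\epsilon/2$, it changes by at least $1/3-o(1)$ between $\theta=0$ and $\theta=3\epsilon$. Bernstein's inequality bounds this change by $(2M+4Q)\arcsin3\epsilon$. Hence $Q=\Omega(1/\epsilon)$.

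*One and two dimensions require more.* Let $G=\mathbb Z_N^d$ with $d\le2$ and $|G|\ge1/\epsilon$. Choose a cube $B=\{0,\dots,\ell-1\}^d$ whose size $b$ lies between $1/(20\epsilon)$ and $1/(5\epsilon)$, and put $p=b^{-2}$. Draw $y$ uniformly and independently of $S$. Let $x$ equal $1$ on $BS$ and $y$ elsewhere.

With labels $y$, the limiting mean is $0$ and the limiting covariance matrix is the identity. With labels $x$, the limiting mean is $q=1-(1-p)^b\in[1/(2b),1/b]$, so $q\ge5\epsilon/2$. Distinct points are correlated only if they differ by an element of $B-B$, and then their covariance has modulus at most $q$. Each row of the limiting covariance matrix thus has absolute sum at most $1+4bq\le5$. Equation (3) therefore holds in both cases with probability $1-o(1)$.

Apply Lemma 4 for each $y$ to the event that the output exceeds $q/2$. For large $K$, it forces
$$\mathcal E(\varphi)\ge b^2/121$$
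for every $\varphi:G\to[0,1]$ that equals $1$ on $B$.

Define $R$ by $R^d=cb^2/M$ for a small constant $c$, so that $R^d=\Omega(b^{3/2})$. Let $\varphi$ equal $1$ for $|g|\le2\ell$ and vanish for $|g|\ge R$. In between, interpolate linearly in $|g|$ if $d=1$, and linearly in $\log|g|$ if $d=2$.

For small $c$ we have $M\|\varphi\|^2\le b^2/242$. The squared gradients are $O(1/R)$ for $d=1$, and $O(1/\log(R/2\ell))=O(1/\log b)$ for $d=2$. Consequently,
$$Q=\Omega\Big(\frac1{\epsilon^2\sqrt M}\Big)\quad(d=1),\qquad Q=\Omega\Big(\frac{\sqrt{\log(1/\epsilon)}}\epsilon\Big)\quad(d=2).$$
Since $M_0\asymp\epsilon^{-2}$ and $s=M_0/M$, these are the first two rates of Eq. (8).
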